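\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\bB}{\bar{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\bf Gradient descent learns unitary transformations \\
by randomly layered quantum networks \\
with $(1+o(1))\,d^2$ parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many parameters a quantum neural network needs before gradient
descent can train it. The network acts on $\C^d$ and alternates trainable
rotations with frozen Haar-random layers. Its outputs on $r$ orthonormal inputs
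form a manifold of dimension $N=2dr-r^2$, so at least $N$ parameters are needed
to fit arbitrary targets. We show that $N(1+O((\log d/d)^{1/6}))$ parameters are
enough. At this size, with high probability, the map from parameters to outputs
is open and onto, the quadratic loss has no suboptimal local minimum for any
target, and plain gradient descent reaches zero loss for a given target from
almost every starting point. The threshold is therefore $(1+o(1))d^2$ for
learning a unitary matrix. It is $(2+o(1))d$ for finding a ground state,
whatever the spectral gap. We also analyze an algorithm that splits the target
into factors near the identity, and show that it runs in polynomial time with
the same number of parameters. In contrast, the Jacobian of the network is
singular somewhere at every depth. Our proof shows that the interaction between
layers turns the resulting critical points into strict saddles.
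\end{abstract}

\section{Introduction}

A quantum neural network is a product of unitary layers, some of which are
rotations through trainable angles. Small networks of this kind have many poor
local minima \citep{AK22}. In experiments, the difficulty disappears abruptly as
layers are added.

\citet{KLM20} located the transition numerically. In their experiments on
learning a $d\times d$ unitary matrix, gradient descent failed with fewer than
$d^2$ parameters, the dimension of the unitary group, and always succeeded with
$d^2$ or more. \citet{YCW22} gave the first convergence proof for a related
task, finding the ground state of a Hamiltonian, using networks in which
trainable rotations alternate with frozen Haar-random layers. Their sufficient
number of parameters grows at least like $\kappa^4d^4$, where $\kappa$ is the
ratio of the spectral range to the spectral gap. They asked for the critical
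point between the underparameterized and overparameterized regimes.

This paper determines that critical point to leading order, for both tasks, for
networks with frozen Haar-random layers and periodic rotations. It is the
dimension of the set of possible outputs.

Our polynomial-time algorithm draws on the analysis of deep linear networks by \citet{BHL18}. They
differentiate a product of layers around the identity, make progress while the
target is positive definite, and use principal roots to spread a transformation
over factors near the identity. A product of rotations has a similar form:
after a change of basis, \emph{every} parameter vector is an identity
initialization (Lemma~\ref{l:derivatives}). There is an important difference.
The Hessian of a product has a cross-layer term that is linear in the residual.
For deep linear networks it suffices to bound this term, because the Jacobian
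can be kept well conditioned. Here singular Jacobians are unavoidable, and the
cross-layer term is what removes the local minima.

Let $N$ be the dimension of the set of outputs. We show that, with
$N(1+O((\log d/d)^{1/6}))$ parameters, the network is an open map onto this set.
It therefore adds no local minima to any loss (Section~\ref{s:minima}). At the
same size, gradient descent with a constant step size, and with no noise or
regularization, converges to zero loss from almost every starting point
(Section~\ref{s:gd}). Replacing the target by a sequence of nearby targets,
obtained from a principal root, gives a polynomial bound on the running time
(Section~\ref{s:roots}). On the other hand, no algorithm succeeds below the
dimension count (Section~\ref{s:failure}).

These results have two limitations. They use the independence of the frozen
layers, so they do not cover the particular network of \citet{KLM20}, which
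alternates two fixed Hamiltonians. Also, our guarantee for plain gradient
descent is asymptotic in time, whereas \citet{YCW22} bound the convergence time
of their much larger networks.

{\bf Related work.}
\citet{Larocca23} bounded the rank of the quantum Fisher information by the
dimension of a Lie algebra and observed transitions near that dimension.
\citet{GM26} report that gradient descent reliably trains circuits of optimal
size for generic unitaries. \citet{Ans22} found a transition in the quality of
local minima by comparison with a random field. For the ground state problem,
\citet[Section 10.30.68]{Senge26} reports an improvement on the bound of
\citet{YCW22}, the lower bound $2d-2$, and simulations that converge from about
$2d$ parameters. We know of no earlier convergence proof that attains the
leading constant. In quantum control, the absence of traps is usually derived
from surjectivity of the Jacobian \citep[see][]{RRW17}, and
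\citet{Wiedmann25} prove almost sure convergence of eigensolvers under such an
assumption. It is false for our networks (Theorem~\ref{t:singular}).
Near-identity factorizations of deep linear networks go back to \citet{HM17},
and openness was used to study their local minima by \citet{NR22}. The use of
small closed loops to obtain negative second variations comes from geometric
control, where it proves the Goh condition \citep{AS96,AS04}. Our bound on a
least singular value adapts the barrier method of \citet{BSS12}, as developed
for random matrices by \citet{SV13}, \citet{Yaskov14} and \citet{CT18}.

Our three upper bounds rest on one lemma, which says that the cross-layer term
is indefinite on the kernel of the Jacobian, at all parameter values and for all
residuals. Its proof has two parts. First, reordering the generators of the
layers preserves the kernel and changes only signs in the cross-layer term.
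Averaging over orderings yields a negative sum of squares, so negative curvature
is present with moderate probability. Second, this curvature is spread over so
many directions that it survives sizable perturbations. Concentration of measure
then makes the failure probability small enough for a union bound over the
entire parameter space.

\section{Preliminaries}

\subsection{Setting}

Fix a Hermitian matrix $A\in\C^{d\times d}$ with eigenvalues in $\{-1,0,1\}$,
$\tr A=0$ and $\tr A^2\ge d/2$. A Pauli matrix acting on one qubit is an
example. Let $V_1,\dots,V_{p+1}$ be independent Haar-random unitary matrices.
The network is
\[
U(\theta)=e^{i\theta_0}\,V_{p+1}\,e^{i\theta_pA}\,V_p\cdots e^{i\theta_1A}\,V_1 .
\]
It has $p$ trainable rotations and a global phase. It is $2\pi$-periodic in each
coordinate, so we may regard $\theta$ as a point of a torus.

The inputs are the orthonormal columns of a fixed $\Psi\in\C^{d\times r}$, where
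$1\le r\le d$. The output $F(\theta)=U(\theta)\Psi$ lies in
\[
\cS=\{Y\in\C^{d\times r}:Y^*Y=I\},
\]
a compact connected manifold of dimension $N=2dr-r^2$. Put $n=N-1$. Losses have
the form $\ell=f\circ F$, and we focus on two of them.
\begin{itemize}
\item The {\em quadratic loss} with target $\Phi\in\cS$ has
$f(Y)=\frac12\|Y-\Phi\|_F^2$. The case $r=d$, $\Psi=I$ is the problem of
learning a unitary matrix.
\item The {\em energy loss} with Hermitian $M$ has $r=1$ and
$f(y)=y^*My-\lambda_{\min}(M)$.
\end{itemize}

\subsection{Tools and background}

We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and operator norms,
and $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $K$ stand for
positive absolute constants that may change from line to line. Hermitian
matrices form a real inner product space under $\tr(XZ)$. Let $\cT$ be the
subspace on which $(I-\Psi\Psi^*)X(I-\Psi\Psi^*)=0$, and let $\cT_0$ consist of
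its traceless members. Then $\dim\cT=N$, $\dim\cT_0=n$, and the orthogonal
complement of $\cT_0$ in $\cT$ is spanned by $\Psi\Psi^*$.

Given $\theta$, set $H_0=I$, and for $1\le j\le p$ set
\[
W_j=V_je^{i\theta_{j-1}A}V_{j-1}\cdots e^{i\theta_1A}V_1,\qquad H_j=W_j^*AW_j .
\]
For each fixed $\theta$, the $W_j$ are independent and Haar distributed. For
$v\in\R^{p+1}$, define the Hermitian matrices
\[
S(v)=\sum_{j=0}^pv_jH_j,\qquad C(v)=i\sum_{1\le j<k\le p}v_jv_k[H_k,H_j].
\]
The matrix $C(v)$ is the cross-layer term. The next two lemmas are proved in
Appendices~\ref{a:derivatives} and~\ref{a:losses}.

\begin{lemma}\label{l:derivatives}
Write $U=U(\theta)$. Then
$U(\theta+v)=Ue^{iv_0}e^{iv_pH_p}\cdots e^{iv_1H_1}$ and
$DF(\theta)v=iUS(v)\Psi$. For each smooth $f$ on $\cS$ there is a unique
$X\in\cT$, called the {\em residual}, such that the differential of $f$ at
$F(\theta)$ satisfies $df(iUZ\Psi)=\tr(XZ)$ for all Hermitian $Z$. For
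$\ell=f\circ F$,
\[
\frac{\partial\ell}{\partial\theta_j}=\tr(XH_j),\qquad
v^\top\nabla^2\ell\,v=\tr(XC(v))\quad\text{for all }v\in\ker DF(\theta).
\]
\end{lemma}

In particular, the residual lies in $\cT_0$ at every critical point of $\ell$.

\begin{lemma}\label{l:losses}
For either loss, the critical set of $f$ is a finite disjoint union of compact
submanifolds of $\cS$. One of them is $\{f=0\}$, where the Hessian of $f$ is
positive definite in the normal directions. At every point of the others, the
Hessian has a negative eigenvalue. For the quadratic loss, $f\le1$ implies
$\|X\|_F^2\ge f/2$.
\end{lemma}

We use two further results. The corank of $F$ at $\theta$ is the codimension of
the range of $DF(\theta)$.

\begin{lemma}[{\citealp[Theorem 20.3]{AS04}}]\label{l:open}
Let $F$ be a smooth map between manifolds, with corank $k\ge1$ at $\theta$.
Suppose that, whenever $df\ne0$ at $F(\theta)$ and $d(f\circ F)=0$ at $\theta$,
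the Hessian of $f\circ F$ restricted to $\ker DF(\theta)$ has at least $k$
negative eigenvalues. Then $F$ maps every neighborhood of $\theta$ onto a
neighborhood of $F(\theta)$.
\end{lemma}

\begin{lemma}[\citealp{MM13}]\label{l:haar}
Any finite product of copies of Haar measure on the $d\times d$ unitary group
satisfies a logarithmic Sobolev inequality with constant $K/d$, for the
$\ell_2$ sum of Frobenius metrics. Consequently, smooth functions $g$ satisfy
$\Var\,g\le(K/d)\E\|\nabla g\|^2$, and $1$-Lipschitz functions satisfy
$\Pr(|g-\E g|\ge s)\le2e^{-cds^2}$.
\end{lemma}

\section{Local minima}\label{s:minima}

In this section, we show that a network just above the dimension count creates
no local minima.

\subsection{Upper bound}

\begin{theorem}\label{t:open}
There are absolute constants $c_1$ and $c_2$ such that the following holds. If
$d\ge c_2$ and
\begin{equation}\label{e:size}
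p\ \ge\ N\left(1+c_1\Big(\frac{\ln d}{d}\Big)^{1/6}\right),
\end{equation}
then, with probability at least $1-e^{-n}$, the map $F$ is open and onto $\cS$.
On this event, for every $\Phi$, and for every $M$ when $r=1$, all local minima
of the loss have value zero.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:open}}

All of our upper bounds use the following lemma.

\begin{lemma}\label{l:curvature}
Under the hypotheses of Theorem~\ref{t:open}, with probability at least
$1-e^{-n}$ over $V_1,\dots,V_p$, the following hold for all $\theta$ and all
$X\in\cT_0$ with $\|X\|_F=1$.
\begin{enumerate}
\item[(a)] Some $v\in\ker DF(\theta)$ has $\|v\|^2\le2d^2$,
$\|C(v)\|_2\le2d^2$ and $\tr(XC(v))\le-1/d$.
\item[(b)] The number of negative eigenvalues of the form $v\mapsto\tr(XC(v))$
on $\ker DF(\theta)$ exceeds the corank of $F$ at $\theta$.
\end{enumerate}
\end{lemma}

Part (b), with Lemmas~\ref{l:derivatives} and~\ref{l:open}, shows that $F$ is
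open at its singular points. It is open at the other points because it is a
submersion there. Its image is open and compact, and so equals $\cS$. An open
map sends local minima of $f\circ F$ to local minima of $f$, and these have
value zero by Lemma~\ref{l:losses}. It remains to prove
Lemma~\ref{l:curvature}.

Let $q=\lceil c_1n(\ln d/d)^{1/6}\rceil$ and $\mu=q/n$. We may assume that
$p=n+q$. Indeed, appending layers leaves the earlier $H_j$ unchanged, does not
increase the corank, and lets us extend kernel vectors by zeros. The constants
$c$ and $K$ below do not depend on $c_1$. We choose $c_1$ after them, and then
take $c_2$ large. Since $n\ge dr-1$, we may assume that $\mu\le1$, that
$p\le2n<2d^2$, and that $n\mu^6$ exceeds any given constant.

For now, fix $\theta$ and a unit $X\in\cT_0$. The operator $\Omega Z=i[X,Z]$ on
Hermitian matrices is antisymmetric, and
\[
\tr(XC(v))=\sum_{1\le j<k\le p}v_jv_k\,\tr(H_j\,\Omega H_k).
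\]
If $X$ has eigenvalues $\lambda_1,\dots,\lambda_d$, then $\Omega$ has
eigenvalues $i(\lambda_a-\lambda_b)$. As $X$ is traceless,
\begin{equation}\label{e:omega}
\|\Omega\|_2\le\sqrt2,\qquad\|\Omega\|_F^2=2d .
\end{equation}
The gap between these two norms drives the proof. Since $X$ has rank at most
$2r$, the rank of $\Omega$ is at most $4dr$. Hence
$\cT_0+\mathrm{range}(\Omega)$ is a space of traceless matrices of dimension
$m\le6n$. Choose an orthonormal basis for it whose first $n$ elements span
$\cT_0$, and regard $\Omega$ as an $m\times m$ matrix.

By unitary invariance, $H_j$ has mean zero and covariance $\alpha I$ on the
traceless matrices, where $\alpha=\tr A^2/(d^2-1)\ge1/(2d)$. Let $b_j\in\R^m$
hold the coordinates of $H_j/\sqrt{\alpha n}$, and let $a_j\in\R^n$ hold the
first $n$ of them. Define
\[
\bB=(b_1,\dots,b_p),\qquad B=(a_1,\dots,a_p),\qquad
\omega_{jk}=b_j^\top\Omega b_k,\qquad Q_{jk}=\tfrac12\sign(k-j)\,\omega_{jk}.
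\]
The columns $b_j$ are independent and identically distributed, with covariance
$I/n$. The matrix $Q$ is symmetric, and $\tr(XC(v))=\alpha n\,w^\top Qw$ for
$w=(v_1,\dots,v_p)$.

If $Bw=0$, then the projection of $\sum_{j\geq 1} w_jH_j$ onto $\cT$ is a
multiple of $\Psi\Psi^*$. So there is a unique $v_0$ with
$(v_0,w)\in\ker DF(\theta)$, and $|v_0|\le\sqrt p\,\|w\|$. Also, the corank of
$F$ is $n-\mathrm{rank}\,B$.

The map $W_j\mapsto b_j$ is $2/\sqrt{\alpha n}$-Lipschitz. Thus
Lemma~\ref{l:haar} gives, for $1$-Lipschitz $g$ and symmetric $R$,
\begin{equation}\label{e:concentration}
\Pr\big(|g(\bB)-\E g(\bB)|\ge s\big)\le2e^{-cns^2},\qquad
\Var(b_j^\top Rb_j)\le K\|R\|_F^2/n^2 .
\end{equation}
Applying the first bound to $x^\top\bB y$, for $x$ and $y$ in $1/4$-nets of the
unit spheres, shows that $\|\bB\|_2\le K$ with probability at least $1-e^{-n}$.

We also need to control the lower end of the spectrum. The proof of the
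following lemma is in Appendix~\ref{a:barrier}.

\begin{lemma}\label{l:barrier}
Let $\Sigma=\sum_{j\le p-2}a_ja_j^\top$. With probability at least
$1-K/(n\mu^4)$, we have $\lambda_{\min}(\Sigma)\ge c\mu^2$ and
$\tr\,\Sigma^{-1}\le8n/\mu$.
\end{lemma}

Let $P$ be the orthogonal projection onto $\ker B$.

\begin{definition}
For constants $c_3$ and $c_4$, an $m\times p$ matrix $\bB$ is {\em good} if
$\|\bB\|_2\le c_3$, the $n$th singular value of $B$ is at least $c_4\mu$, and
some positive semidefinite $\Gamma$ satisfies
\[
\|\Gamma\|_2\le c_3,\qquad\|\Gamma\|_F\le c_3\sqrt d,\qquad
\tr(\Gamma PQP)\le-c_4\mu^2d .
\]
\end{definition}

\begin{lemma}\label{l:good}
For suitable absolute constants $c_3$ and $c_4$, the matrix $\bB$ is good with
probability at least $1/d$.
\end{lemma}

\begin{proof}
Give the columns independent labels $x_1,\dots,x_p$, uniform on $[0,1)$.
Sorting the columns by label does not change the law of $\bB$, so it suffices to
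show that the sorted matrix is good. We keep the original indices. Sorting then
amounts to replacing $Q$ by
\[
\tilde Q_{jk}=\tfrac12\sign(x_k-x_j)\,\omega_{jk},
\]
while $P$ does not depend on the labels.

Let $|\Omega|=(\Omega^\top\Omega)^{1/2}$. The Hermitian matrix
$|\Omega|+i\Omega$ is positive semidefinite. Let $Z$ have columns
$e^{2\pi ix_j}b_j$, and put $\Gamma=\re\big(Z^*(|\Omega|+i\Omega)Z\big)$. This
matrix is positive semidefinite, with entries
\[
\Gamma_{jk}=b_j^\top|\Omega|b_k\cos2\pi(x_k-x_j)-\omega_{jk}\sin2\pi(x_k-x_j).
\]
When $\|\bB\|_2\le K$, (\ref{e:omega}) gives the required bounds on the norms of
$\Gamma$.

Consider the average of $\Gamma_{gh}\tilde Q_{jk}$ over the labels, for
$j\ne k$. If $g=h$, then $\Gamma_{gh}$ is constant and the average is zero. If
$g\ne h$ and one of them lies outside $\{j,k\}$, then integrating over its label
gives zero. If $\{g,h\}=\{j,k\}$, the average is $-\omega_{jk}^2/(2\pi)$,
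because the cosine term cancels by symmetry and
\[
\E\big[\sign(x_k-x_j)\sin2\pi(x_k-x_j)\big]
=2\int_0^1(1-s)\sin2\pi s\,ds=\frac1\pi .
\]
Therefore the average of $T=-\tr(\Gamma P\tilde QP)$ over the labels is
\begin{equation}\label{e:squares}
\bar T=\frac1{2\pi}\sum_{j\ne k}\omega_{jk}^2\,\big(P_{jj}P_{kk}+P_{jk}^2\big).
\end{equation}

Next we bound $\E\bar T$ from below. Fix $j\ne k$, and condition on the other
columns. With probability at least $1/2$, the matrix
$\Sigma=\sum_{h\ne j,k}a_ha_h^\top$ satisfies the conclusion of
Lemma~\ref{l:barrier}. Suppose that it does, and let
$\xi_j=a_j^\top\Sigma^{-1}a_j$ and $\xi_k=a_k^\top\Sigma^{-1}a_k$. By the
Sherman--Morrison formula,
\[
P_{jj}=\frac1{1+a_j^\top(\Sigma+a_ka_k^\top)^{-1}a_j}\ge\frac1{1+\xi_j},
\]
and similarly for $k$. Put $D=(1+\xi_j)(1+\xi_k)$. From
(\ref{e:concentration}), $\E(1+\xi_j)^2\le K/\mu^2$, so $\E D^2\le K/\mu^4$ by
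independence. Also, $\E\omega_{jk}^2=2d/n^2$, and the two bounds in
(\ref{e:concentration}) give
$\E\omega_{jk}^4\le Kn^{-2}\E\|\Omega b_k\|^4\le Kd^2/n^4$. Two applications of
the Cauchy--Schwarz inequality yield
\[
\E\big[\omega_{jk}^2P_{jj}P_{kk}\big]
\ge\frac{(\E\omega_{jk}^2)^2}{\E[\omega_{jk}^2D]}
\ge\frac{(\E\omega_{jk}^2)^2}{(\E\omega_{jk}^4\,\E D^2)^{1/2}}
\ge\frac{c\mu^2d}{n^2}.
\]
Removing the conditioning and summing over pairs, $\E\bar T\ge c\mu^2d$.

Let $\mathcal G$ be the event that $\|\bB\|_2\le K$ and
$\lambda_{\min}(BB^\top)\ge c\mu^2$. It does not involve the labels. We always
have $\bar T\le\|\bB^\top\Omega\bB\|_F^2\le2d\|\bB\|_2^4$ and
$\|\bB\|_2^2\le\|\bB\|_F^2\le2d^2$. Using Lemma~\ref{l:barrier},
\[
\E\big[\bar T\,1_{\mathcal G^c}\big]\le\frac{Kd}{n\mu^4}+Kd^5e^{-n}.
\]
This is less than half of our lower bound on $\E\bar T$, since $n\mu^6$ and $d$
are large. Thus $\E[T1_{\mathcal G}]\ge c\mu^2d$. On $\mathcal G$ we have
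$|T|\le\|\Gamma\|_F\|\tilde Q\|_F\le Kd$. It follows that $\mathcal G$ and
$T\ge c\mu^2d$ hold together with probability at least $c\mu^2\ge1/d$.
\end{proof}

Now we show that the curvature of a good matrix persists under perturbation.

\begin{lemma}\label{l:robust}
Let $\tau=c_5\sqrt{\ln d}$ for a constant $c_5$, and let $c_1$ be large enough
in terms of $c_5$. If $\|\bB-\bB_0\|_F\le\tau$ for a good $\bB_0$, then every
$q$-dimensional subspace of $\ker B$ contains a unit vector $w$ with
$w^\top Qw\le-cd^{-5/6}$.
\end{lemma}

\begin{proof}
Let $B_0$, $P_0$, $Q_0$ and $\Gamma$ be the matrices associated with $\bB_0$,
and let $P_1$ project onto the given subspace. Both projections have rank $q$,
and $BP_1=0$. Hence
\[
\|P_1-P_0\|_F=\sqrt2\,\|(I-P_0)P_1\|_F
\le\frac{\sqrt2\,\|(B_0-B)P_1\|_F}{c_4\mu}\le\frac{K\tau}{\mu}.
\]
Changing the signs of entries does not affect the Frobenius norm, so
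(\ref{e:omega}) gives $\|Q_0\|_F\le K\sqrt d$ and
$\|Q-Q_0\|_F\le K\tau(1+\tau)$. For large $d$, we have $1+\tau\le1/\mu$.
Therefore
\begin{align*}
\tr(P_1\Gamma P_1Q)
&\le\tr(P_0\Gamma P_0Q_0)+2\|\Gamma\|_2\|P_1-P_0\|_F\|Q_0\|_F
 +\|\Gamma\|_F\|Q-Q_0\|_F\\
&\le-c_4\mu^2d+K\tau\sqrt d/\mu .
\end{align*}
Since $\mu^3\sqrt d\ge c_1^3\sqrt{\ln d}$, the right side is at most
$-c_4\mu^2d/2$ when $c_1$ is large. The matrix $P_1\Gamma P_1$ is positive
semidefinite, is supported on the given subspace, and has trace at most
$\sqrt p\,\|\Gamma\|_F\le Kd^{3/2}$. So one of its unit eigenvectors in that
subspace has $w^\top Qw\le-c\mu^2d^{-1/2}\le-cd^{-5/6}$.
\end{proof}

We can now finish the proof of Lemma~\ref{l:curvature}. The distance $\Delta$
from $\bB$ to the set of good matrices is $1$-Lipschitz, and it vanishes with
probability at least $1/d$. By (\ref{e:concentration}),
$\E\Delta\le K\sqrt{\ln d/n}\le1$, and so
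\begin{equation}\label{e:blowup}
\Pr(\Delta\ge\tau-1)\le2e^{-cn(\tau-2)^2}.
\end{equation}
Take a grid of spacing at most $d^{-8}$ for $(\theta_1,\dots,\theta_p)$, and a
$d^{-8}$-net of the unit sphere of $\cT_0$. There are at most $e^{Kn\ln d}$
pairs. For a large enough absolute constant $c_5$, (\ref{e:blowup}) shows that,
with probability at least $1-e^{-n}$, all pairs have $\Delta<\tau-1$.

Assume this, and consider any $\theta$ and any unit $X\in\cT_0$. Let
$(\theta',X')$ be the nearest pair, and define $\bB$ at $\theta$ using $X'$.
Moving from $\theta'$ to $\theta$ changes each $H_j$ by at most
$2p\sqrt d\,d^{-8}$ in Frobenius norm. As $\alpha n\ge1/4$, it changes $\bB$ by
less than $1$, so Lemma~\ref{l:robust} applies at $\theta$. Thus every
$q$-dimensional subspace of $\ker B$ contains a unit $w$ whose extension
$v\in\ker DF(\theta)$ has $\tr(X'C(v))\le-cd^{-5/6}$. We have
$\|v\|^2\le1+p\le2d^2$ and $\|C(v)\|_2\le(\sum_j|w_j|)^2\le2d^2$. Hence
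\[
\tr(XC(v))\le-cd^{-5/6}+2d^{5/2}d^{-8}\le-1/d ,
\]
which proves (a). If the corank is $k$, then $\ker B$ has dimension $q+k$. The
form is not nonnegative on any $q$-dimensional subspace, so it has at least
$k+1$ negative eigenvalues. This proves (b).

\section{Plain gradient descent}\label{s:gd}

The absence of poor local minima does not by itself imply convergence, since
degenerate saddles can attract gradient descent. In this section, we rule them
out.

\subsection{Procedure and upper bound}

Choose $\theta^{(0)}$, and repeat
\[
\theta^{(t+1)}=\theta^{(t)}-\eta\nabla\ell(\theta^{(t)}).
\]
Derivatives of $U$ of order $k$ along unit vectors have operator norm at most
$(p+1)^{k/2}$. So $\nabla\ell$ is $\beta$-Lipschitz, with $\beta=r(p+1)$ for the
quadratic loss and $\beta=4(p+1)\|M\|_2$ for the energy loss.

\begin{theorem}\label{t:gd}
Fix any target $\Phi$ or any Hamiltonian $M$, and a step size
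$0<\eta<1/\beta$. If $d\ge c_2$ and (\ref{e:size}) holds, then, with probability
at least $1-e^{-n}$ over the frozen layers, gradient descent converges to a
point of zero loss from almost every $\theta^{(0)}$. The convergence of the loss
is eventually geometric.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:gd}}

Fix $V_1,\dots,V_p$ in the event of Lemma~\ref{l:curvature}, and write
$F=V_{p+1}F_0$. The unitary group acts transitively on $\cS$, so
$(V,\theta)\mapsto VF_0(\theta)$ is a submersion. By the parametric
transversality theorem \citep[Chapter 2]{GP74}, for almost every $V_{p+1}$ the
map $F$ is transversal to each of the finitely many critical manifolds in
Lemma~\ref{l:losses}. Fix such a $V_{p+1}$.

We claim that $\nabla^2\ell$ has a negative eigenvalue at every critical point
$\theta$ with $\ell(\theta)>0$. The residual $X$ at $\theta$ lies in $\cT_0$. If
$X\ne0$, the claim follows from Lemmas~\ref{l:derivatives}
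and~\ref{l:curvature}(a). If $X=0$, then $F(\theta)$ lies on a critical manifold
of $f$, and the Hessian $h$ of $f$ has a direction $z$ with $h(z,z)<0$. By
transversality, $z=DF(\theta)v+z'$ for some $v$ and some $z'$ tangent to that
manifold. Vectors tangent to a manifold of critical points lie in the kernel of
$h$. So $v^\top\nabla^2\ell\,v=h(z-z',z-z')=h(z,z)<0$, proving the claim.

The iterates have an accumulation point on the torus. For a real analytic loss
and $\eta<1/\beta$, such a point is critical and is the limit of the iterates
\citep{AMA05}. For the same step sizes, the initial points from which gradient
descent converges to a critical point with a negative Hessian eigenvalue form a
null set \citep{Lee19}. So the limit has zero loss for almost every
$\theta^{(0)}$.

Finally, transversality to $\{f=0\}$ and Lemma~\ref{l:losses} imply that
$\{\ell=0\}$ is a submanifold, with $\nabla^2\ell$ positive definite in its
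normal directions. Near the limit, therefore, $\|\nabla\ell\|^2\ge\gamma\ell$
for some $\gamma>0$, and each step multiplies the loss by at most
$1-\eta\gamma/2$.

\section{Polynomial time}\label{s:roots}

In this section, we bound the running time for the quadratic loss, for all
targets at once.

\subsection{Factoring the target}

The proof of Lemma~\ref{l:losses} shows that the residual can vanish at a
suboptimal output $Y$ only if $\Phi^*Y$ has a negative eigenvalue. This is the
obstruction that \citet{BHL18} found for deep linear networks. We keep away from
it using principal roots, as in their balanced factorization.

Let $Y_0=F(\theta^{(0)})$, and choose a unitary $G$ with $GY_0=\Phi$. Put
$L=\lceil2\pi\sqrt r\rceil$. The principal root $G^{1/L}$ is unitary, and
$\|G^{1/L}-I\|_2\le\pi/L$. So the targets $\Phi_j=(G^{1/L})^jY_0$ satisfy
\begin{equation}\label{e:roots}
\Phi_0=Y_0,\qquad\Phi_L=\Phi,\qquad\|\Phi_j-\Phi_{j-1}\|_F\le1/2 .
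\end{equation}

\subsection{Procedure and upper bound}

We use the perturbed gradient descent method of \citet{Jin17}, which adds a
small random displacement when the gradient is small. Let $\ell\ge0$ have a
$\beta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, let its initial value
be at most $1$, and let $\zeta\le\beta^2/\rho$. By their Theorem~3, with
probability at least $1-\delta$, the method takes
$O(\beta\zeta^{-2}\log^4(p\beta/(\zeta\delta)))$ steps and returns a point with
\begin{equation}\label{e:stationary}
\|\nabla\ell\|\le\zeta,\qquad\nabla^2\ell\succeq-\sqrt{\rho\zeta}\,I .
\end{equation}
It undoes its final displacement, and continues after an earlier one only if the
loss has fallen. So the loss at the returned point is at most the initial loss.

For the quadratic loss, take $\beta=r(p+1)$ and $\rho=r(p+1)^{3/2}$. Given
$0<\epsilon\le1/8$, set $\zeta=\epsilon/(50d^6\rho)$. The {\em root-following
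algorithm} does the following for $j=1,\dots,L$.
\begin{itemize}
\item {\bf Advance.} Set the target to $\Phi_j$.
\item {\bf Descend.} Run perturbed gradient descent from the current parameters,
with tolerance $\zeta$ and failure probability $\delta/L$.
\end{itemize}

\begin{theorem}\label{t:roots}
If $d\ge c_2$ and (\ref{e:size}) holds, then the following is true with
probability at least $1-e^{-n}$ over the frozen layers. For every $\Phi\in\cS$
and every $\theta^{(0)}$, with probability at least $1-\delta$ over its
displacements, the root-following algorithm reaches loss at most $\epsilon$ in
$\mathrm{poly}(p,1/\epsilon,\log(1/\delta))$ steps.
\end{theorem}

\subsection{Proof of Theorem~\ref{t:roots}}

Assume the event of Lemma~\ref{l:curvature}, and that all $L$ runs succeed. We
show by induction that stage $j$ ends with loss at most $\epsilon$ for $\Phi_j$.
This is trivially true for $j=0$. If it is true for $j-1$, then stage $j$ starts
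within distance $\sqrt{2\epsilon}+1/2\le1$ of $\Phi_j$, by (\ref{e:roots}). Its
loss is therefore at most $1/2$, both at the start and at the returned point.

Let $X$ be the residual at the returned point, and write
$X=X_0+(\tr X/r)\Psi\Psi^*$ with $X_0\in\cT_0$. We have
$|\tr X|=|\partial\ell/\partial\theta_0|\le\zeta$. If $X_0\ne0$, let $v$ be the
vector that Lemma~\ref{l:curvature}(a) provides for $X_0/\|X_0\|_F$. By
(\ref{e:stationary}) and Lemma~\ref{l:derivatives},
\[
-2d^2\sqrt{\rho\zeta}\le v^\top\nabla^2\ell\,v=\tr(XC(v))
\le-\|X_0\|_F/d+2d^2\zeta .
\]
Since $\zeta\le\rho$, it follows that
$\|X\|_F\le\|X_0\|_F+\zeta\le5d^3\sqrt{\rho\zeta}$, and this also holds if
$X_0=0$. Lemma~\ref{l:losses} now gives
$\ell\le2\|X\|_F^2\le50d^6\rho\zeta=\epsilon$, completing the induction. As
$r\le d\le p$, the total number of steps is as claimed.

\section{Failure}\label{s:failure}

In this section, we record the dimension count that makes (\ref{e:size}) sharp
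to leading order. We then show that depth never removes the singular points.

\begin{theorem}\label{t:count}
If $p+1<N$, then, for each $\Phi$, the quadratic loss almost surely has a
positive minimum. The same is true of the energy loss if $p<2d-2$ and the least
eigenvalue of $M$ is simple.
\end{theorem}

\begin{proof}
Write $F=V_{p+1}F_0$. The image of $F_0$ is compact, and it is null in $\cS$
because the domain has smaller dimension. The point $V_{p+1}^*\Phi$ is uniform
on $\cS$ and independent of $F_0$, so it almost surely misses this image. For
the energy loss, argue in the same way in complex projective space, which has
real dimension $2d-2$ and on which $\theta_0$ has no effect.
\end{proof}

\begin{theorem}\label{t:singular}
For $d\ge2$, every $p$, and every choice of the frozen layers, there is a
$\theta$ at which $DF(\theta)$ is not onto.
\end{theorem}

\begin{proof}
Otherwise $F$ is a submersion from a compact torus, and hence a fiber bundle
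over $\cS$. It lifts to a fibration from $\R^{p+1}$ to the universal cover
$\tilde\cS$. The total space is contractible, so the fiber, a finite-dimensional
manifold, has the homology of the loop space of $\tilde\cS$. Now $\tilde\cS$ is
homotopy equivalent to a simply connected closed manifold of positive dimension,
namely $\cS$ if $r<d$ and $SU(d)$ if $r=d$. The loop space of such a manifold
has nonzero homology in infinitely many degrees \citep{Serre51}, a
contradiction.
\end{proof}

Theorems~\ref{t:gd} and~\ref{t:count} place the transition at $(1+o(1))d^2$
parameters for learning a unitary matrix, and at $(2+o(1))d$ for finding a
ground state. They leave open the true size of the lower-order term.

\begin{thebibliography}{99}

\bibitem[Absil et al.(2005)]{AMA05}
P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent
methods for analytic cost functions. {\em SIAM J. Optim.}, 16, 2005.

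\bibitem[Agrachev and Sachkov(2004)]{AS04}
A. Agrachev and Y. Sachkov. {\em Control Theory from the Geometric Viewpoint}.
Springer, 2004.

\bibitem[Agrachev and Sarychev(1996)]{AS96}
A. Agrachev and A. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and
rigidity. {\em Ann. Inst. H. Poincar\'e C}, 13, 1996.

\bibitem[Anschuetz(2022)]{Ans22}
E. Anschuetz. Critical points in quantum generative models. {\em ICLR}, 2022.

\bibitem[Anschuetz and Kiani(2022)]{AK22}
E. Anschuetz and B. Kiani. Quantum variational algorithms are swamped with
traps. {\em Nature Communications}, 13, 2022.

\bibitem[Bartlett et al.(2018)]{BHL18}
P. Bartlett, D. Helmbold and P. Long. Gradient descent with identity
initialization efficiently learns positive definite linear transformations by
deep residual networks. arXiv:1802.06093, 2018.

\bibitem[Batson et al.(2012)]{BSS12}
J. Batson, D. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers.
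{\em SIAM J. Comput.}, 41, 2012.

\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{CT18}
D. Chafa\"{\i} and K. Tikhomirov. On the convergence of the extremal eigenvalues
of empirical covariance matrices with dependence. {\em Probab. Theory Related
Fields}, 170, 2018.

\bibitem[Gomathi and Meiburg(2026)]{GM26}
J. Gomathi and A. Meiburg. Gradient descent reliably finds depth- and
gate-optimal circuits for generic unitaries. arXiv:2601.03123, 2026.

\bibitem[Guillemin and Pollack(1974)]{GP74}
V. Guillemin and A. Pollack. {\em Differential Topology}. Prentice-Hall, 1974.

\bibitem[Hardt and Ma(2017)]{HM17}
M. Hardt and T. Ma. Identity matters in deep learning. {\em ICLR}, 2017.

\bibitem[Jin et al.(2017)]{Jin17}
C. Jin, R. Ge, P. Netrapalli, S. Kakade and M. Jordan. How to escape saddle
points efficiently. {\em ICML}, 2017.

\bibitem[Kiani et al.(2020)]{KLM20}
B. Kiani, S. Lloyd and R. Maity. Learning unitaries by gradient descent.
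arXiv:2001.11897, 2020.

\bibitem[Larocca et al.(2023)]{Larocca23}
M. Larocca, N. Ju, D. Garc\'{\i}a-Mart\'{\i}n, P. Coles and M. Cerezo. Theory of
overparametrization in quantum neural networks. {\em Nature Computational
Science}, 3, 2023.

\bibitem[Lee et al.(2019)]{Lee19}
J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan and B. Recht.
First-order methods almost always avoid strict saddle points. {\em Math.
Program.}, 176, 2019.

\bibitem[Meckes and Meckes(2013)]{MM13}
E. Meckes and M. Meckes. Spectral measures of powers of random matrices.
{\em Electron. Commun. Probab.}, 18, 2013.

\bibitem[Nouiehed and Razaviyayn(2022)]{NR22}
M. Nouiehed and M. Razaviyayn. Learning deep models: critical points and local
openness. {\em INFORMS J. Optim.}, 4, 2022.

\bibitem[Russell et al.(2017)]{RRW17}
B. Russell, H. Rabitz and R.-B. Wu. Quantum control landscapes are almost always
trap free. arXiv:1608.06198; {\em J. Phys. A}, 50, 2017.

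\bibitem[Senge(2026)]{Senge26}
S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.

\bibitem[Serre(1951)]{Serre51}
J.-P. Serre. Homologie singuli\`ere des espaces fibr\'es. {\em Ann. of Math.},
54, 1951.

\bibitem[Srivastava and Vershynin(2013)]{SV13}
N. Srivastava and R. Vershynin. Covariance estimation for distributions with
$2+\varepsilon$ moments. {\em Ann. Probab.}, 41, 2013.

\bibitem[Wiedmann et al.(2025)]{Wiedmann25}
M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti and
C. Arenz. On the convergence of the variational quantum eigensolver and quantum
optimal control. arXiv:2509.05295, 2025.

\bibitem[Yaskov(2014)]{Yaskov14}
P. Yaskov. Lower bounds on the smallest eigenvalue of a sample covariance
matrix. {\em Electron. Commun. Probab.}, 19, 2014.

\bibitem[You et al.(2022)]{YCW22}
X. You, S. Chakrabarti and X. Wu. A convergence theory for over-parameterized
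variational quantum eigensolvers. arXiv:2205.12481, 2022.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\protect\ref{l:derivatives}}\label{a:derivatives}

The product formula follows by induction from
$e^{i(\theta_j+v_j)A}W_j=e^{i\theta_jA}W_je^{iv_jH_j}$. Expanding it,
\begin{align*}
U^*U(\theta+sv)
&=I+isS(v)-\frac{s^2}2\Big(\sum_jv_j^2H_j^2+2\sum_{j<k}v_jv_kH_kH_j\Big)+O(s^3)\\
&=I+isS(v)+\frac{s^2}2\big(iC(v)-S(v)^2\big)+O(s^3).
\end{align*}
This gives $DF$. The map $Z\mapsto iUZ\Psi$ sends the Hermitian matrices onto
the tangent space of $\cS$ at $U\Psi$, and its kernel is $\cT^\perp$. So the
residual exists and is unique, and the formula for the gradient follows. If
$S(v)\Psi=0$, then the curve $s\mapsto F(\theta+sv)$ has velocity zero and
acceleration $iUC(v)\Psi$ at $s=0$. The second derivative of $f$ along it is
thus $df(iUC(v)\Psi)=\tr(XC(v))$.

\section{Proof of Lemma~\protect\ref{l:losses}}\label{a:losses}

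For the energy loss, the critical manifolds are the unit spheres of the
eigenspaces of $M$. At an eigenvector with eigenvalue $\lambda$, moving toward
an orthogonal eigenvector with eigenvalue $\lambda'$ has second derivative
$2(\lambda'-\lambda)$. The claims follow.

For the quadratic loss, let $Y=U\Psi$, $E=\Phi^*Y$ and $D=(E+E^*)/2$. Then
$\|E\|_2\le1$ and $f=\tr(I-D)$. With $W=\Psi\Phi^*U$, differentiation gives
$X=(W-W^*)/(2i)$. Since $\|W\|_F^2=r$ and
$\re\tr W^2=\re\tr E^2\le\tr D^2$,
\begin{equation}\label{e:residual}
\|X\|_F^2=\tfrac12\big(r-\re\tr E^2\big)\ge\tfrac12\tr\big((I-D)(I+D)\big).
\end{equation}
If $f\le1$, then $D\succeq0$, and (\ref{e:residual}) is at least $f/2$.

If $X=0$, then (\ref{e:residual}) forces $D^2=I$. As $\|E\|_F^2\le r$, we get
$E=D$, and hence $Y=\Phi D$. Conversely, $X=0$ at every such point. Fixing the
multiplicity $k$ of the eigenvalue $-1$ of $D$ gives a copy of a Grassmannian.
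For $k=0$ it is the point $\Phi$, where the Hessian is positive definite. For
$k\ge1$, take a unit $u$ with $Du=-u$. Along the curve
$Y(I+(e^{is}-1)uu^*)$, the loss is $f(Y)+\cos s-1$, which has second derivative
$-1$ at zero.

\section{Proof of Lemma~\protect\ref{l:barrier}}\label{a:barrier}

Let $\varphi=8/\mu$ and $\sigma=c_6\varphi/n$, for a large constant $c_6$. We add
the terms $a_ja_j^\top$ to $\Sigma$ one at a time, starting from $\Sigma=0$. We
maintain a barrier $u<\lambda_{\min}(\Sigma)$ such that
$R=(\Sigma-uI)^{-1}$ has trace at most $n\varphi$. Initially $u=-1/\varphi$.

Before each addition, if $\lambda_{\min}(\Sigma)-u<\sigma$, we lower $u$ by
$\sigma$. This reduces $\tr R$ by at least $1/(2\sigma)$. No step below
increases $\tr R$, so this happens at most $2\sigma n\varphi$ times, and lowers
$u$ by at most $2\sigma^2n\varphi\le K/(n\mu^3)$ in total. We now have
$\|R\|_2\le1/\sigma$.

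For the next column $a$, put
\[
x=a^\top Ra,\qquad y=\frac{a^\top R^2a}{\tr R^2},\qquad
s=\frac{y}{1+x+2y/\sigma}<\frac\sigma2 .
\]
We add $aa^\top$ to $\Sigma$ and raise $u$ by $s$. The matrix
$R_s=(\Sigma-(u+s)I)^{-1}$, formed before the addition, commutes with $R$ and
satisfies $R\preceq R_s\preceq R/(1-s/\sigma)$. By the Sherman--Morrison
formula, the new trace is
\[
\tr R_s-\frac{a^\top R_s^2a}{1+a^\top R_sa}
\le\tr R+\left(\frac{s}{1-s/\sigma}-\frac{(1-s/\sigma)y}{1+x}\right)\tr R^2 .
\]
This is at most $\tr R$, because $s(1+x)=y(1-2s/\sigma)\le y(1-s/\sigma)^2$. So
the invariant is preserved.

Conditionally on the past, $\E y=1/n$ and $\E x\le\varphi$. By
(\ref{e:concentration}), $\Var\,y\le K/n^2$ and
$\Var\,x\le K\tr R^2/n^2\le K\varphi/(n\sigma)=K/c_6$. For large $c_6$, these
bounds give $\E[y(1+x+2y/\sigma)]\le(2+\varphi)/n$. By the Cauchy--Schwarz
inequality,
\[
\E s\ge\frac{(\E y)^2}{\E[y(1+x+2y/\sigma)]}\ge\frac1{n(2+\varphi)},
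\qquad\text{while}\qquad\E s^2\le\E y^2\le\frac K{n^2}.
\]
There are $p-2\ge(1+\mu/2)n$ additions. So the final barrier is at least
\[
\frac{1+\mu/2}{2+\varphi}-\frac1\varphi-\frac K{n\mu^3}+\Xi
\ \ge\ \frac{\mu^2}{64}-\frac K{n\mu^3}+\Xi ,
\]
where $\Xi$ is a sum of martingale differences with $\E\Xi^2\le K/n$. Since
$n\mu^5$ is large, Chebyshev's inequality shows that $u\ge\mu^2/128$ with
probability at least $1-K/(n\mu^4)$. In that case
$\lambda_{\min}(\Sigma)\ge\mu^2/128$ and
$\tr\,\Sigma^{-1}\le\tr R\le8n/\mu$.

\end{document}
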